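# Optimal Oracle Complexity of Stochastic Equality-Constrained Optimization with Degenerate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonconvex equality-constrained optimization in which the objective and the constraints are expectations. The best available complexity bounds assume that the constraint Jacobian is uniformly nondegenerate. We assume only a Łojasiewicz inequality for the constraint violation, with an arbitrary exponent $\theta\ge1$, and determine the oracle complexity of finding an $\epsilon$-KKT point for every $\theta$. The optimal number of constraint evaluations, counting values and Jacobians together, has order $\epsilon^{-3}$ for $\theta<3/2$, $\epsilon^{-(2\theta+1)}$ for $3/2\le\theta<2$, $\epsilon^{-5}\log(1/\epsilon)$ for $\theta=2$, and $\epsilon^{-(3\theta-1)}$ for $\theta>2$. In particular, the exponent jumps from $3$ to $4$ at $\theta=3/2$. The optimal number of objective gradients has order $\epsilon^{-3}$ for $\theta<2$, $\epsilon^{-3}\log(1/\epsilon)$ for $\theta=2$, and $\epsilon^{-(\theta+1)}$ for $\theta>2$. One adaptive penalty method attains all of these bounds with high probability, without knowing $\theta$. The matching lower bounds hold for randomized algorithms and a single constraint.

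## 1 Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^n}\ f(x):=\mathbb E_\xi[F(x;\xi)]\qquad\text{s.t.}\qquad c(x):=\mathbb E_\xi[C(x;\xi)]=0, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and may be nonconvex. An algorithm has access to samples of $\nabla F$, $C$ and $\nabla C$. We ask how many evaluations are needed to reach an approximate KKT point.

In the semi-stochastic case, the constraints are known exactly. Wang, Ma and Yuan [19] analyze an adaptive method for this case based on the penalty $f+\rho\|c\|$. Shi, Wang and Wang [18] obtain an $\mathcal O(\epsilon^{-3})$ bound from a nearly feasible starting point. Lu, Mei and Xiao [12] allow degenerate constraints. They assume an inequality of the form $\|\nabla c(x)c(x)\|\ge\nu\|c(x)\|^\theta$ and prove a sample complexity of $\tilde{\mathcal O}(\epsilon^{-\max\{\theta+2,2\theta\}})$ when $\theta$ is known.

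In the fully-stochastic case, the bounds for (1.1) that we know of concern $\theta=1$, often called the non-singularity condition, or stronger conditions. Under non-singularity, the methods in [1, 6, 10] have complexity $\tilde{\mathcal O}(\epsilon^{-5})$. Our starting point is the exact penalty method of Cui, Shi, Wang and Xiao [4]. Under a strong linear independence constraint qualification (LICQ), their Theorem 4.1 gives $\mathcal O(\epsilon^{-3})$ objective gradients and Jacobians, and $\mathcal O(\epsilon^{-5})$ constraint values. Shi and Wang [17] obtain the same exponents with high probability. The authors of [4] later reduced all three counts to $\mathcal O(\epsilon^{-3})$ in expectation, assuming Lipschitz Hessians as well as strong LICQ [5]. The recent account in [7] lists this as the best known bound.

These conditions exclude simple constraints such as $x_1x_2=0$, whose exponent near the origin is $\theta=3/2$. By contrast, Łojasiewicz's gradient inequality provides some $\theta<2$ for every real-analytic $c$, on any compact set that contains no infeasible stationary point of $\|c\|^2$. Exponents $\theta\ge2$ arise when the violation decays along a tail, as for $e^{-x}$ or $1/x$. Degeneracy is particularly costly for sampled constraints, because large multipliers magnify the noise in the Jacobian.

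### 1.1 Contributions

For $\theta\ge1$ and $\epsilon\in(0,1/3]$, define

$$
\kappa=\begin{cases}1,&\theta<3/2,\\ \epsilon^{1-\theta},&\theta\ge3/2,\end{cases}
\qquad\qquad
D=\begin{cases}1,&\theta<2,\\ \log(1/\epsilon),&\theta=2,\\ \epsilon^{2-\theta},&\theta>2.\end{cases} \tag{1.2}
$$

Here $\kappa$ is the scale of the multiplier, and $D$ is the amount by which $f$ may have to rise before $\epsilon$-feasibility is reached.

- **Upper bounds.** An adaptive penalty method finds an $\epsilon$-KKT point with $\mathcal O(D\epsilon^{-3})$ objective gradients and $\mathcal O(\kappa^2D\epsilon^{-3})$ constraint values and Jacobians (Theorem 4.1). It does not use $\theta$ or $\nu$. For $\theta<3/2$, this improves the $\epsilon^{-5}$ of [4, Theorem 4.1] to $\epsilon^{-3}$ without the rank and Hessian assumptions of [5]. To our knowledge, these are the first bounds for (1.1) with $\theta>1$.

- **Lower bounds.** Both counts are optimal up to constant factors for every $\theta\ge1$, including the logarithm at $\theta=2$ (Theorem 5.1). The jump at $3/2$ has a geometric cause: when the Jacobian is Lipschitz, every exponent below $3/2$ can be replaced by $1$ (Proposition 4.1).

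- **Semi-stochastic case.** The bound $\mathcal O(D\epsilon^{-3})$ lowers the sample exponent of [12] for every $\theta>1$, and it remains optimal when the constraints are exact (Section 6).

| Method | Condition | Objective gradients | Jacobians | Constraint values |
|---|---|---|---|---|
| [1, 6, 10] | $\theta=1$ | $\tilde{\mathcal O}(\epsilon^{-5})$ | $\tilde{\mathcal O}(\epsilon^{-5})$ | $\tilde{\mathcal O}(\epsilon^{-5})$ |
| [4] | strong LICQ | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-5}$ |
| [5] | strong LICQ, Lipschitz Hessians | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| This paper | $1\le\theta<3/2$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| This paper | $3/2\le\theta<2$ | $\epsilon^{-3}$ | $\epsilon^{-(2\theta+1)}$ | $\epsilon^{-(2\theta+1)}$ |
| This paper | $\theta=2$ | $\epsilon^{-3}\log\frac1\epsilon$ | $\epsilon^{-5}\log\frac1\epsilon$ | $\epsilon^{-5}\log\frac1\epsilon$ |
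| This paper | $\theta>2$ | $\epsilon^{-(\theta+1)}$ | $\epsilon^{-(3\theta-1)}$ | $\epsilon^{-(3\theta-1)}$ |

Table 1: Orders of oracle complexity for (1.1) under mean-square smoothness. In the last four rows, the objective count and the sum of the two constraint counts are optimal.

### 1.2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ for the operator norm. The columns of $\nabla c(x)\in\mathbb R^{n\times m}$ are the constraint gradients. The map $\Pi_r$ is the projection onto the ball of radius $r$ about the origin.

**Definition 1.1** ([4]). A point $x$ is an *$\epsilon$-KKT point* if $\|c(x)\|\le\epsilon$ and $\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon$ for some $\lambda$. A random point $x$ is a *stochastic $\epsilon$-KKT point* if $\mathbb E\|c(x)\|\le\epsilon$ and $\mathbb E\|\nabla f(x)+\nabla c(x)\lambda\|^2\le\epsilon^2$ for some random $\lambda$.

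A single known constant $L\ge1$ bounds all smoothness and noise parameters.

**Assumption 1.1.** For all $x$, we have $f(x)\ge f_{\rm low}$, $\|\nabla f(x)\|\le L$ and $\|\nabla c(x)\|_{\rm op}\le L$. The initial point satisfies $f(x_0)-f_{\rm low}+\|c(x_0)\|\le\Delta$.

**Assumption 1.2.** The samples $\nabla F(x;\xi)$, $C(x;\xi)$ and $\nabla C(x;\xi)$ are unbiased for $\nabla f(x)$, $c(x)$ and $\nabla c(x)$, each with mean squared error at most $L^2$. For $G\in\{\nabla F,\nabla C\}$ and all $x,y$,

$$\mathbb E\|G(x;\xi)-G(y;\xi)\|^2\le L^2\|x-y\|^2 .$$

In particular, $\nabla f$ and $\nabla c$ are $L$-Lipschitz.

**Assumption 1.3.** There are $\nu\in(0,1]$ and $\theta\ge1$ such that, for all $x$,

$$\|\nabla c(x)c(x)\|\ \ge\ \nu\,\|c(x)\|\,\min\{1,\|c(x)\|\}^{\theta-1}. \tag{1.3}$$

This is the condition of [12], written so that $c$ may be unbounded. Strong LICQ, meaning $\|\nabla c(x)v\|\ge\nu\|v\|$ for all $v$, implies (1.3) with $\theta=1$. Constants in $\mathcal O(\cdot)$ depend only on $L,\Delta,\nu,\theta$.

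We use the median-of-means estimator [13]. Take $r$ independent averages, each of $b$ samples of a vector with mean $\mu$ and mean squared error at most $L^2$. For each average, find the smallest ball centered at it that contains more than half of the averages. Let $\hat\mu$ be the center of the smallest of these balls. Then

$$\mathbb P\big(\|\hat\mu-\mu\|>6L/\sqrt b\big)\le e^{-r/8}. \tag{1.4}$$

Indeed, by the inequalities of Chebyshev and Hoeffding, with probability at least $1-e^{-r/8}$ more than half of the averages lie within $2L/\sqrt b$ of $\mu$. The selected ball then has radius at most $4L/\sqrt b$ and contains one of them.

### 1.3 Outline

Section 2 describes the outer method, and Section 3 its subproblem solver. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats exact constraints and an additional convex set, and Section 7 concludes. Three technical lemmas are proved in the appendices.

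## 2 An adaptive penalty method

As in [4, 19], we approximately minimize a sequence of functions

$$\Phi_\rho(x):=f(x)+\rho\|c(x)\|.$$

A *candidate* for $\Phi_\rho$ is a triple $(x,z,\lambda)$ with $\lambda\in\rho\,\partial\|z\|$. Thus $\|\lambda\|\le\rho$, and $\lambda=\rho z/\|z\|$ if $z\neq0$. Its *residual* is

$$S_\rho(x,z,\lambda):=\max\big\{\|\nabla f(x)+\nabla c(x)\lambda\|,\ \rho\|c(x)-z\|\big\}.$$

The subgradient is taken at a point $z$ near $c(x)$. For fixed $\rho$, constraint values are therefore needed only to accuracy $\mathcal O(\epsilon)$. The gradient mapping analysis in [4] uses accuracy $\mathcal O(\epsilon^2)$.

**Algorithm 2.1**

**Input:** $x_0$, $L$, $\epsilon\in(0,1/3]$, $\delta\in(0,1/2]$.

For $k=1,2,\dots$:

- **Step (a).** Set $\rho_k=2^k$ and $\delta_k=\delta/(2k^2)$. Obtain $(x_k,z_k,\lambda_k)$ from Algorithm 3.1 with input $(x_{k-1},\rho_k,\delta_k)$.
- **Step (b).** If $\|z_k\|\le\epsilon/2$, set $R=k$ and return $(x_R,\lambda_R)$.

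If the subproblems are solved accurately, the penalty is increased only at points where $\|c\|$ has small slope.

**Lemma 2.1.** *Let Assumption 1.1 hold, let $\rho\ge2$, and let $(x,z,\lambda)$ be a candidate with $S_\rho\le\epsilon/2$. If $\|z\|\le\epsilon/2$, then $x$ is an $\epsilon$-KKT point. Otherwise,*

$$\|c(x)\|>\epsilon/4\qquad\text{and}\qquad\|\nabla c(x)c(x)\|\le\frac{5L}{\rho}\|c(x)\|. \tag{2.1}$$

*Proof.* The first claim follows from the triangle inequality. If $\|z\|>\epsilon/2$, then $\|c(x)-z\|\le\|z\|/\rho$, and so $\|c(x)\|\ge\|z\|/2>\epsilon/4$. Since $z=\|z\|\lambda/\rho$ and $\|\nabla c(x)\lambda\|\le L+\epsilon/2$,

$$\|\nabla c(x)c(x)\|\le\|\nabla c(x)z\|+L\|c(x)-z\|\le\frac{\|z\|}{\rho}\Big(2L+\frac\epsilon2\Big)\le\frac{5L}{\rho}\|c(x)\|.\qquad\square$$

## 3 A clipped prox-linear algorithm for the subproblems

Fix an integer $\rho\ge2$ and set

$$a=\frac\epsilon8,\qquad \tau=\Big\lceil\frac{2000L}{\epsilon}\Big\rceil,\qquad \eta=\frac L\tau,\qquad s=\frac1{\rho\tau},\qquad\gamma=\frac sa .$$

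Then $\eta\le a/250$ and $\rho Ls=\eta$.

The solver combines prox-linear steps with recursive estimators of SPIDER type [8], following [4, 20]. It also borrows clipping of recursive estimators [11, 16], tracking of function values by linearization [21], and a final selection among several candidates [9]. Since $\rho$ may be very large, we update the objective gradient only once every $\rho$ steps.

Let $G\in\{\nabla F,\nabla C,C\}$, and let $b\ge12$ be an integer. Given a rough *pilot* estimate $p$ of $\mathbb EG(x;\xi)$, the *$b$-estimator* is initialized at $x$ by

$$v=p+\sum_{l=1}^{b^2}\Pi_{L/b}\Big(\frac{G(x;\xi_l)-p}{b^2}\Big). \tag{3.1}$$

For $G\in\{\nabla F,\nabla C\}$, it is moved from its current point $x$ to a point $x^+$ by

$$v\leftarrow v+\sum_{l=1}^{b}\Pi_{L/b}\Big(\frac{G(x^+;\xi_l)-G(x;\xi_l)}{b}\Big). \tag{3.2}$$

All samples are fresh. An initialization and $b$ moves cost $3b^2$ evaluations.

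**Lemma 3.1.** *Let Assumption 1.2 hold, and condition on a pilot with error at most $6L$. Suppose the estimator makes at most $b$ adaptively chosen moves, each of length at most $1/b$. For $u\ge0$, the probability that its error ever exceeds $(7+u)L/b$ is at most $2e^{-3-u/2}$.*

The proof is in Appendix A. The solver works in *epochs*. Epoch $j$, started at $x^0$, proceeds as follows.

1. Compute pilots for $\nabla f(x^0)$, $\nabla c(x^0)$ and $c(x^0)$ by median of means, with $r_j=\lceil8\log(24j^2/\delta)\rceil$ groups of size one. Initialize a $\tau$-estimator of $\nabla f$ and $\rho\tau$-estimators of $\nabla c$ and $c$. Let $z^0$ be the estimate of $c(x^0)$.

2. For $i=0,\dots,\rho\tau-1$:

   - If $i>0$, move the Jacobian estimator to $x^i$. If also $\rho$ divides $i$, move the gradient estimator to $x^i$. Let $J^i$ be the Jacobian estimate, and let $g^i$ be the image of the gradient estimate under $\Pi_L$.
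   - Compute
   $$d^i=\arg\min_d\Big\{(g^i)^\top d+\rho\|z^i+(J^i)^\top d\|+\frac1{2\gamma}\|d\|^2\Big\} \tag{3.3}$$
   and a multiplier $\lambda^i\in\rho\,\partial\|z^i+(J^i)^\top d^i\|$ with $g^i+J^i\lambda^i=-d^i/\gamma$.
   - Set $x^{i+1}=x^i+\Pi_s(d^i)$ and $z^{i+1}=z^i+(J^i)^\top\Pi_s(d^i)$.
   - If $\|d^i\|\le s$, end the epoch, call it *short*, and record the candidate $(x^{i+1},z^{i+1},\lambda^i)$.

An epoch that is not short is *full*. Each epoch travels a distance of at most one. Define its normalized error by

$$E:=\eta^{-1}\max_i\max\big\{\|g^i-\nabla f(x^i)\|,\ \rho\|J^i-\nabla c(x^i)\|,\ \rho\|z^0-c(x^0)\|\big\}.$$

The next lemma, also proved in Appendix A, describes the progress of one epoch.

**Lemma 3.2.** *Under Assumption 1.2, the last point $x^+$ of an epoch satisfies*

$$\Phi_\rho(x^+)\le\Phi_\rho(x^0)-a\,\mathbf 1_{\rm full}+\eta(4E+1).$$

*If the epoch is short, its candidate satisfies $S_\rho\le a+2\eta(E+1)$.*

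**Algorithm 3.1**

**Input:** $\bar x$, $\rho$, $\delta$. Set $N=\lceil4\log(4/\delta)\rceil$.

1. Run consecutive epochs from $\bar x$, each starting at the last point of the previous one. Stop when the short epochs first outnumber the full ones by $N$. Let $K$ be the number of epochs.
2. Draw $N$ candidates independently and uniformly from the short epochs with index $j>K/4$.
3. At each drawn candidate, estimate $\nabla f$, $\nabla c$ and $c$ by median of means with $8N$ groups, of sizes $\tau^2$, $(\rho\tau)^2$ and $(\rho\tau)^2$ respectively. Return the candidate with the smallest resulting estimate of $S_\rho$.

**Theorem 3.1.** *Let Assumptions 1.1 and 1.2 hold, and let $\delta\le1/2$. With probability at least $1-\delta$, Algorithm 3.1 terminates with a candidate satisfying*

$$S_\rho(x,z,\lambda)\le\frac\epsilon2\qquad\text{and}\qquad\frac{aK}{16}\le\Phi_\rho(\bar x)-\Phi_\rho(x)+aN. \tag{3.4}$$

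*It uses at most $(3K+8N^2)\tau^2+Kr_K$ objective gradients, and at most $(3K+8N^2)\rho^2\tau^2+Kr_K$ evaluations of each of $C$ and $\nabla C$.*

*Proof.* The evaluation counts follow from the construction. By (1.4), all pilots have error at most $6L$, except with probability $\sum_j3\delta/(24j^2)\le\delta/4$.

Let $E_j$ be the error of epoch $j$. Delaying the gradient update adds at most $L\rho s=\eta$ to the gradient error, and $\Pi_L$ does not increase that error. Given the past and accurate pilots, Lemma 3.1 therefore yields

$$\mathbb P(E_j>8+u)\le6e^{-3-u/2}\le e^{-u/2},\qquad\text{so}\qquad\mathbb E\,e^{E_j/4}\le2e^2\le e^3 .$$

Hence $\exp\big(\sum_{l\le j}(E_l/4-3)\big)$, multiplied by the indicator that all pilots so far are accurate, is a nonnegative supermartingale. Apply the maximal inequality to it. Outside a further event of probability at most $\delta/4$,

$$\sum_{l\le j}E_l\le12j+N\qquad\text{for every epoch }j. \tag{3.5}$$

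Assume (3.5), and let $y_j$ be the last point of epoch $j$. By the stopping rule, at least $(j-N)/2$ of the first $j$ epochs are full. Lemma 3.2 gives

$$\Phi_\rho(y_j)-\Phi_\rho(\bar x)\le-\frac{a(j-N)}2+\eta(49j+4N)\le-\frac{aj}4+aN .$$

Since $\Phi_\rho\ge f_{\rm low}$, the number $K$ is finite. The output is some $y_j$ with $j>K/4$, which proves the second inequality in (3.4).

There are $(K+N)/2$ short epochs, so more than $K/4$ are eligible in step 2. Since $N\le K$, (3.5) shows that fewer than $K/8$ epochs have $E_j>104$. Thus at least half of the eligible candidates satisfy $S_\rho\le a+210\eta\le2a$. Step 2 misses all of them with probability at most $2^{-N}\le\delta/4$.

By (1.4) and $\|\lambda\|\le\rho$, all residual estimates in step 3 have error at most $12\eta\le a$, except with probability $3Ne^{-N}\le\delta/4$. The selected candidate then has $S_\rho\le4a=\epsilon/2$. $\square$

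## 4 Complexity analysis of the penalty method

We first show that exponents below $3/2$ describe no real degeneracy. A related local fact is due to Rebjock and Boumal [15, Appendix B]: for a function with Lipschitz Hessian, a Łojasiewicz exponent below $2/3$ implies the Polyak–Łojasiewicz inequality. For $\|c\|^2$, that range is $\theta<4/3$. We use the least-squares structure to reach $3/2$, with uniform constants and no second derivatives.

**Proposition 4.1.** *Suppose $\nabla c$ is $L$-Lipschitz and Assumption 1.3 holds with $\theta<3/2$. Then it also holds with exponent $1$ and a constant $\nu'>0$ that depends only on $L,\nu,\theta$.*

*Proof.* *Step 1: a nearby feasible point.* This step is the standard variational proof of an error bound. Let $0<\|c(x)\|\le1$, and let $x^*$ minimize the coercive function

$$y\mapsto\|c(y)\|^{2-\theta}+\tfrac\nu4\|y-x\|.$$

Comparison with $y=x$ gives $\|c(x^*)\|\le1$ and

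$$\|x-x^*\|\le\tfrac4\nu\|c(x)\|^{2-\theta}. \tag{4.1}$$

If $c(x^*)\ne0$, minimality bounds the gradient norm of $\|c\|^{2-\theta}$ at $x^*$ by $\nu/4$. By (1.3), this norm is at least $(2-\theta)\nu>\nu/2$. Hence $c(x^*)=0$.

*Step 2: singular values at feasible points.* Let $c(x^*)=0$, put $H=\nabla c(x^*)^\top$, and write

$$c(x^*+d)=Hd+r(d),\qquad\|r(d)\|\le\tfrac L2\|d\|^2 .$$

Let $\sigma>0$ be a singular value of $H$, with unit left singular vector $u$. Let $P_\sigma$ project onto the span of the left singular vectors with singular value at least $\sigma$. Put $t=\sigma^2/(2L)$.

The continuous map $d\mapsto H^\dagger(tu-P_\sigma r(d))$ sends the ball $\|d\|\le\sigma/L$ into itself, because $\|r(d)\|\le t$ there and $2t/\sigma=\sigma/L$. By Brouwer's theorem it has a fixed point $d$. At $x'=x^*+d$,

$$c(x')=tu+(I-P_\sigma)r(d).$$

The two terms are orthogonal, so $\|c(x')\|\ge t$. Both lie in the spectral subspace of $HH^\top$ for eigenvalues at most $\sigma^2$. Therefore

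$$\|\nabla c(x')c(x')\|\le(\sigma+L\|d\|)\|c(x')\|\le2\sigma\|c(x')\| .$$

Now (1.3) gives $2\sigma\ge\nu\min\{1,\sigma^2/(2L)\}^{\theta-1}$. Since $2(\theta-1)<1$, this forces $\sigma\ge\sigma_0$ for some $\sigma_0=\sigma_0(L,\nu,\theta)>0$.

*Step 3: conclusion.* Let $v=\|c(x)\|\in(0,1]$, and take $x^*$ from Step 1. By (4.1),

$$\|r(x-x^*)\|\le8L\nu^{-2}v^{4-2\theta},\qquad\|\nabla c(x)-H^\top\|\le4L\nu^{-1}v^{2-\theta}.$$

Since $4-2\theta>1$, there is $v_0=v_0(L,\nu,\theta)\in(0,1]$ such that, for $v\le v_0$, these bounds are at most $v/2$ and $\sigma_0/4$ respectively. The projection of $c(x)$ onto the range of $H$ then has norm at least $v/2$. Step 2 gives

$$\|\nabla c(x)c(x)\|\ge\sigma_0v/2-\sigma_0v/4=\sigma_0v/4 .$$

For $\|c(x)\|>v_0$, use (1.3) directly. The claim holds with $\nu'=\min\{\sigma_0/4,\ \nu v_0^{\theta-1}\}$. $\square$

We now bound the total work. Applying Theorem 3.1 directly from $x_0$ with the final penalty would give an initial gap of order $\rho\|c(x_0)\|$. Doubling the penalty, with warm starts, reduces the accumulated gap to $\mathcal O(D)$.

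**Theorem 4.1.** *Let Assumptions 1.1–1.3 hold, let $\epsilon\in(0,1/3]$, and let $\exp(-\epsilon^{-1/3})\le\delta\le1/2$. With probability at least $1-\delta$, Algorithm 2.1 returns an $\epsilon$-KKT point with $\|\lambda_R\|=\mathcal O(\kappa)$, using*

$$\mathcal O(D\epsilon^{-3})\ \text{ evaluations of }\nabla F\qquad\text{and}\qquad\mathcal O(\kappa^2D\epsilon^{-3})\ \text{ evaluations of }C\text{ and }\nabla C .$$

*Here $\kappa$ and $D$ are given by (1.2), and the constants do not depend on $n,m,\epsilon,\delta$.*

*Proof.* If $\theta<3/2$, Proposition 4.1 lets us replace $(\theta,\nu)$ by $(1,\nu')$. We may therefore assume $\kappa=\epsilon^{1-\theta}$. Since $\sum_k\delta_k\le\delta$, we may also work on the event that (3.4) holds in every call.

*The penalty parameter.* Put $\bar\rho=5L/\nu$. If the method does not stop at iteration $k$, then (2.1) and (1.3) give

$$(\epsilon/4)^{\theta-1}\le\min\{1,\|c(x_k)\|\}^{\theta-1}\le\bar\rho/\rho_k. \tag{4.2}$$

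Thus it stops with $\rho_R\le2\bar\rho(4/\epsilon)^{\theta-1}=\mathcal O(\kappa)$ and $R=\mathcal O(\log(1/\epsilon))$. By Lemma 2.1, $x_R$ is an $\epsilon$-KKT point, and $\|\lambda_R\|\le\rho_R$.

Let $\bar N$ be the largest value of $N$ in the $R$ calls. The range of $\delta$ gives $\bar N=\mathcal O(\epsilon^{-1/3})$, so

$$aR\bar N=\mathcal O(1)\qquad\text{and}\qquad R\bar N^2=\mathcal O(\epsilon^{-1}). \tag{4.3}$$

*The number of epochs.* Let $K_k$ be the number of epochs in call $k$. Define the nonnegative gaps

$$\Gamma_k=\Phi_{\rho_k}(x_{k-1})-f_{\rm low},\qquad\Gamma_k'=\Phi_{\rho_k}(x_k)-f_{\rm low}.$$

Then $\Gamma_1\le2\Delta$ and $\Gamma_{k+1}=\Gamma'_k+\rho_k\|c(x_k)\|$. Summing (3.4) yields

$$\frac a{16}\sum_{k\le R}K_k\le2\Delta+aR\bar N+\sum_{k<R}\rho_k\|c(x_k)\|. \tag{4.4}$$

We split the last sum at $\bar\rho$. First, $\rho_k\|c(x_k)\|\le\Gamma_k'\le\Gamma_k+a\bar N$, so $\Gamma_{k+1}\le2(\Gamma_k+a\bar N)$. Induction gives $\Gamma_k+2a\bar N\le\rho_k(\Delta+a\bar N)$. The terms with $\rho_k\le\bar\rho$ therefore contribute at most $2\bar\rho(\Delta+a\bar N)=\mathcal O(1)$.

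If $k<R$ and $\rho_k>\bar\rho$, then (4.2) forces $\theta>1$ and $\|c(x_k)\|<1$. It also gives

$$\rho_k\|c(x_k)\|\le\bar\rho\,(\rho_k/\bar\rho)^{\frac{\theta-2}{\theta-1}},\qquad1<\rho_k/\bar\rho\le(4/\epsilon)^{\theta-1}.$$

These upper bounds form a geometric sequence in $k$. Their sum is $\mathcal O(1)$ for $\theta<2$, $\mathcal O(\log(1/\epsilon))$ for $\theta=2$, and $\mathcal O(\epsilon^{2-\theta})$ for $\theta>2$. Hence (4.4) gives $\sum_kK_k=\mathcal O(D/\epsilon)$.

*The evaluations.* We have $\tau^2=\mathcal O(\epsilon^{-2})$, and every pilot size is $\mathcal O(\epsilon^{-1/3})$. Summing the counts in Theorem 3.1, with (4.3) and $\rho_k\le\rho_R$, completes the proof. $\square$

The guarantee in expectation used in [4] follows with a deterministic budget.

**Corollary 4.2.** *Under Assumptions 1.1–1.3 and for all sufficiently small $\epsilon$, a stochastic $\epsilon$-KKT point can be computed with evaluation counts that always satisfy the bounds of Theorem 4.1.*

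*Proof.* Run Algorithm 2.1 with tolerance $\epsilon/2$ and $\delta=\exp(-\epsilon^{-1/3})$. If a budget from Theorem 4.1 is about to be exceeded, return $x_0$. Each epoch travels at most unit distance, so the constraint violation of the output is always bounded by a polynomial in $1/\epsilon$. On the failure event take $\lambda=0$, for which the stationarity residual is at most $L$. That event contributes $o(\epsilon^2)$ to both expectations in Definition 1.1. $\square$

**Remark 4.1.** The proof of Theorem 4.1 uses Assumption 1.1 only at the iterates. Except through Proposition 4.1, it uses (1.3) only at the outer iterates. Under these weaker requirements the theorem holds with $\kappa=\epsilon^{1-\theta}$.

One may also replace (1.3) by a condition on estimated Jacobians, as in [4, Assumption 4.1]. Suppose the matrix $J$ that produced each returned candidate satisfies $\|Jv\|\ge\nu\|v\|$ for all $v$. If $z_k\ne0$, then $\nu\rho_k\le\|J\lambda_k\|\le L+a$. Thus $\rho_k\le\bar\rho$ for $k<R$, and the same proof gives $\mathcal O(\epsilon^{-3})$ for all three counts.

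## 5 Lower complexity bounds

We use the multi-point oracle model of [2]. In each round, a randomized algorithm chooses either the objective or the constraints, and names finitely many points. A fresh $\xi$ is drawn. The algorithm receives the values and gradients of $F(\cdot;\xi)$, or of $C(\cdot;\xi)$, at those points. Algorithm 2.1 fits this model with at most two points per round. Every round costs at least one evaluation.

**Theorem 5.1.** *For every $\theta\ge1$ there are positive constants $L,\nu,\Delta,c_\theta,\epsilon_\theta$ with the following property. Let $\epsilon\le\epsilon_\theta$. Consider an algorithm that uses at most $N_f$ objective rounds, $N_c$ constraint rounds and $Q<\infty$ points in total. Suppose it returns an $\epsilon$-KKT point with probability at least $1/2$ on every problem, of any dimension $n$ and with $m=1$, that satisfies Assumptions 1.1–1.3. Then*

$$N_f\ge c_\theta D\epsilon^{-3}\qquad\text{and}\qquad N_c\ge c_\theta\kappa^2D\epsilon^{-3}.$$

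*The first bound holds even for noiseless constraints, and the second even for a noiseless objective.*

By Markov's inequality, a stochastic $\epsilon$-KKT point is a $4\epsilon$-KKT point with probability above $1/2$. The same lower bounds therefore apply to that notion.

The proof follows the principle of Carmon et al. [3] and Arjevani et al. [2]: hidden directions must be discovered in order, and a sample reveals the next one with small probability. We need a chain in which all the revealing information sits in one uniformly bounded term. Such a term can be added to a degenerate constraint without violating (1.3).

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$. Let $w=(w_1,\dots,w_T)\in(\mathbb R^M)^T$. For hidden vectors $u_i\in\{5e_1,\dots,5e_M\}$, put

$$t_i=\|w_i-u_i\|,\qquad q_i=\chi(t_i-1),\qquad h_i=\chi(t_i/12).$$

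With $\mathcal W=\{w:\|w_i\|\le5\text{ for all }i\}$ and a constant $A$, define

$$P(w)=A\sum_{i=1}^T\chi(t_i/3),\qquad B(w)=\sum_{i=1}^Tq_ih_i\prod_{l<i}(1-q_l),\qquad V(w)=\sqrt{1+\operatorname{dist}(w,\mathcal W)^2}.$$

The function $P$ has a well at each $u_i$. The function $B$ points the way to the first well not yet reached, and $V$ rules out distant stationary points.

**Lemma 5.1.** *There are absolute constants $A,C_0\ge1$ and $c_0\in(0,1]$ such that:*

1. *$0\le P\le AT$, $0\le B\le1$, $\|\nabla P\|\le C_0\sqrt T$, $\|\nabla B\|\le C_0$ and $\|\nabla V\|\le1$. All three gradients are $C_0$-Lipschitz.*
2. *If $t_T>2$ and $\mu_1,\mu_2\in[1/2,2]$, then $\|\mu_1\nabla P+\mu_2\nabla B+\nabla V\|\ge c_0$.*

The proof is in Appendix B.

*Proof of Theorem 5.1.* We begin with the bound on $N_c$. Throughout, $\epsilon$ is sufficiently small in terms of $\theta$.

*Step 1: the instance.* Let $\vartheta=1$ if $\theta<3/2$, and $\vartheta=\theta$ otherwise. Set

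$$\alpha=\epsilon^{\vartheta-1}=\frac1\kappa,\qquad\beta=\frac{2\epsilon}{c_0},\qquad C_1=\frac4{c_0},\qquad T=\Big\lfloor\frac D{A\beta}\Big\rfloor,\qquad y_*=\frac{C_1\epsilon}\alpha .$$

Then $0\le\beta P\le D$. Let $\varphi$ be the odd increasing solution of

$$\varphi(0)=0,\qquad\varphi'=\big(\min\{1,\max\{\epsilon,|\varphi|/C_1\}\}\big)^{\vartheta-1}.$$

We have $\alpha\le\varphi'\le1$, and $\varphi(t)=\alpha t$ for $|t|\le y_*$. The derivative $\varphi'$ is continuous. On the intervals where it is not constant,

$$|\varphi''|=\frac{\vartheta-1}{C_1}\Big(\frac{|\varphi|}{C_1}\Big)^{2\vartheta-3}\le\vartheta-1 .$$

This is the step that requires $\vartheta=1$ or $\vartheta\ge3/2$.

For $x=(w,y)$ with $y\in\mathbb R$, define

$$c^\circ(x)=\begin{cases}\varphi(y-y_*-\beta P(w)),&\theta\le2,\\ \varphi(y-y_*)-\alpha\beta P(w),&\theta>2.\end{cases}$$

Let $\psi(y)=y$ for $y\ge0$ and $\psi(y)=e^y-1$ for $y<0$. With $\xi\sim\text{Bernoulli}(p)$ and $p=\alpha^2\beta^2$, take $x_0=0$ and

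$$F(x;\xi)=\psi(y)+\beta V(w),\qquad C(x;\xi)=c^\circ(x)-\frac\xi p\,\alpha\beta B(w). \tag{5.1}$$

Below, $\varphi$ and $\varphi'$ are evaluated at the argument that appears in $c^\circ$.

*Step 2: the assumptions.* The objective is at least $-1$, has a bounded Lipschitz gradient, and satisfies $f(0)=\beta$.

For $\theta\le2$, we have $\beta\|\nabla P\|\le C_0\sqrt{\beta D}\le C_0$. For $\theta>2$, we have $\alpha D=\epsilon$, so $\alpha\beta\|\nabla P\|\le C_0\sqrt{\alpha\beta\epsilon}\le C_0$. In both cases $\nabla c^\circ$ is bounded and Lipschitz, with constants that depend only on $\theta$. Since $\mathbb E(\xi\alpha\beta/p)^2=1$, Lemma 5.1 gives Assumption 1.2.

In both cases,

$$|c-\varphi|\le\epsilon+\beta\le(C_1-1)\epsilon. \tag{5.2}$$

It follows that $|c|\le2C_1\max\{\epsilon,|\varphi|/C_1\}$, and so

$$\|\nabla c\|\ge\partial_yc=\varphi'\ge(2C_1)^{1-\vartheta}\min\{1,|c|\}^{\theta-1}.$$

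This is Assumption 1.3.

It remains to bound $|c(0)|$. By (5.2), it suffices to bound $|\varphi|$ at $x_0$.

- For $\theta>2$, it equals $\varphi(y_*)=C_1\epsilon$.
- For $\theta<2$, it is at most $\varphi(y_*+1)\le C_1\epsilon+1$.
- For $\theta=2$, we have $\varphi'\le\varphi$ on $[y_*,\infty)$, so it is at most $\varphi(y_*+D)\le C_1\epsilon e^D=C_1$.

Thus Assumption 1.1 holds as well.

*Step 3: an $\epsilon$-KKT point has $t_T\le2$.* If $|c(x)|\le\epsilon$, then $|\varphi|\le C_1\epsilon$ by (5.2). The argument of $\varphi$ then lies in $[-y_*,y_*]$. Hence $\varphi'=\alpha$, $y\ge0$ and $\psi'(y)=1$. For any $\lambda$, writing $\mu=-\alpha\lambda$,

$$\nabla f+\lambda\nabla c=\big(\beta(\nabla V+\mu\nabla P+\mu\nabla B),\ 1-\mu\big).$$

If this vector has norm at most $\epsilon$, then $\mu\in[1/2,2]$. If also $t_T>2$, Lemma 5.1 shows that its first component has norm at least $\beta c_0=2\epsilon$, a contradiction.

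*Step 4: finding $u_T$ takes many rounds.* Let $M=8T(Q+1)$, and draw the $u_i$ independently and uniformly. Call a constraint round *informative* if $\xi=1$. Suppose $N_c\le T/(8p)$. By Markov's inequality, the first $N_c$ constraint samples contain fewer than $T$ ones with probability at least $7/8$. Fix such a sample sequence and the algorithm's random seed. Both are independent of the $u_i$.

Define a reference run with modified answers. In a round preceded by exactly $k$ informative rounds, replace $P$ by

$$P_k=A\sum_{i\le k}\chi(t_i/3)+A(T-k).$$

If the round is informative, also replace $B$ by the sum of its first $k+1$ terms. In all other rounds, $B$ does not appear in the answer. Until the answer to informative round $k+1$ is received, this run depends only on $u_1,\dots,u_k$.

Call a point named after exactly $k$ informative rounds *clean* if $t_i>3$ for all $i>k$. The output counts as a named point. The closed balls of radius $3$ about $5e_1,\dots,5e_M$ are disjoint. Each point of the reference run is therefore clean with probability at least $1-T/M$, and all of them are clean with probability at least $7/8$.

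Near a clean point we have $P=P_k$ and $q_{k+1}=1$, so the terms of $B$ after the first $k+1$ vanish. The modified answers are then the true answers. By induction over the rounds, the true and reference runs coincide whenever all reference points are clean. In that case the output has $t_T>3$, and it fails by Step 3.

The success probability, averaged over the $u_i$, is thus at most $1/4$. Some fixed instance contradicts the hypothesis. Therefore

$$N_c>\frac T{8p}\ge\frac D{16A\alpha^2\beta^3}=\Omega(\kappa^2D\epsilon^{-3}).$$

*Step 5: the objective.* Replace (5.1) by

$$F(x;\xi)=\psi(y)+\beta V(w)+\frac\xi p\,\beta B(w),\qquad C(x;\xi)=c^\circ(x),\qquad p=\beta^2 .$$

Step 2 applies, now with $f(0)\le2\beta$ and $\mathbb E(\xi\beta/p)^2=1$. In Step 3, the first component becomes $\beta(\nabla V+\mu\nabla P+\nabla B)$, which Lemma 5.1 also covers. Step 4, applied to objective rounds, gives $N_f>T/(8\beta^2)=\Omega(D\epsilon^{-3})$. $\square$

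## 6 Extension to the semi-stochastic case

The setting of [12] has exact constraints and an additional restriction $x\in X$, where $X$ is closed and convex with normal cone $\mathcal N_X$. Stationarity is measured by $\operatorname{dist}(0,\nabla f(x)+\nabla c(x)\lambda+\mathcal N_X(x))$. The left side of (1.3) becomes $\operatorname{dist}(0,\nabla c(x)c(x)+\mathcal N_X(x))$.

**Corollary 6.1.** *In this setting, let $x_0\in X$, let Assumptions 1.1–1.3 hold on $X$, and let $\epsilon,\delta$ be as in Theorem 4.1. With probability at least $1-\delta$, an $\epsilon$-KKT point is found using $\mathcal O(D\epsilon^{-3})$ stochastic gradients and $\mathcal O(D\epsilon^{-(\theta+1)})$ evaluations of $c$ and $\nabla c$.*

*Proof.* Replace the sampled constraint estimates by exact values, restrict (3.3) to $x^i+d\in X$, and use the new stationarity measure in $S_\rho$. The iterates remain in $X$ by convexity.

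The optimality condition of (3.3) gains an element of $\mathcal N_X(x^i+d^i)$. At the last step of a short epoch, this is the normal cone at the candidate. The descent inequality (A.1) still holds, because $d=0$ is feasible. Distance to a set is $1$-Lipschitz, so Lemma 3.2 and Theorem 3.1 are unchanged. Lemma 2.1 holds with the new left side because $\mathcal N_X(x)$ is a cone.

The proof of Theorem 4.1, without Proposition 4.1, now gives $\mathcal O(D/\epsilon)$ epochs and $\rho_R=\mathcal O(\epsilon^{1-\theta})$. Each epoch uses $\mathcal O(\tau^2)$ stochastic gradients and $\mathcal O(\rho_R\tau)$ constraint evaluations. The selection steps are covered by (4.3). $\square$

For $\theta>1$, both exponents are smaller than the exponent $\max\{\theta+2,2\theta\}$ in [12]. The stochastic gradient count is optimal by Theorem 5.1. The method of [12] has the advantage that it needs only projections onto $X$, whereas ours solves (3.3).

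## 7 Conclusion

We have determined the dependence on $\epsilon$ of the oracle complexity of (1.1) for every Łojasiewicz exponent. The rate $\epsilon^{-3}$ holds for all oracles exactly when $\theta<3/2$, and for the objective oracle exactly when $\theta<2$. A penalty method with a doubling rule attains the optimal rate in every regime.

The constraint lower bound concerns values and Jacobians together, and it does not show that each count is optimal separately. We have not optimized the dependence on $L$, $\nu$ and $\Delta$. As in [4], the counts exclude the work of solving the convex subproblems.

## Appendix

### A Proofs for Section 3

We use the Bernstein form of Pinelis's inequality [14, Theorem 3.4]. Let $(Z_j)$ be a martingale in a Euclidean space with $Z_0=0$. Suppose its increments have norm at most $h$, and their conditional second moments sum to at most $\sigma^2$ almost surely. Then

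$$\mathbb P\Big(\sup_j\|Z_j\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sigma^2+2hr/3}\Big).$$

*Proof of Lemma 3.1.* Put $\omega=L/b$. There are at most $2b^2$ summands $\Pi_\omega(Y)$ in (3.1) and (3.2). Conditionally on the past, each $Y$ satisfies

$$\|\mathbb EY\|\le6L/b^2\le\omega/2,\qquad\mathbb E\|Y-\mathbb EY\|^2\le\omega^2/b^2 .$$

The conditional means telescope, so the estimation error is a partial sum of the terms $\Pi_\omega(Y)-\mathbb EY$.

Using $(t-\omega/2)_+\le t^2/(2\omega)$, we obtain

$$\mathbb E\|Y-\Pi_\omega(Y)\|\le\mathbb E\big(\|Y-\mathbb EY\|-\omega/2\big)_+\le\frac\omega{2b^2}.$$

The total bias is thus at most $\omega$.

The centered terms $\Pi_\omega(Y)-\mathbb E\Pi_\omega(Y)$ have norm at most $2\omega$. Since $\Pi_\omega$ is nonexpansive, their conditional second moments sum to at most $2\omega^2$. Apply Pinelis's inequality with $r=(6+u)\omega$. The result follows because $t^2/(4+4t/3)\ge t/2$ for $t\ge6$. $\square$

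*Proof of Lemma 3.2.* Let $\ell(d)=(g^i)^\top d+\rho\|z^i+(J^i)^\top d\|$. Since $-d^i/\gamma\in\partial\ell(d^i)$,

$$\ell(d^i)-\ell(0)\le-\|d^i\|^2/\gamma. \tag{A.1}$$

If $\|d^i\|>s$, convexity gives $\ell(\Pi_s(d^i))-\ell(0)\le-s\|d^i\|/\gamma\le-sa$. By smoothness of $f$ and $Ls\le\eta$, every step therefore satisfies

$$f(x^{i+1})+\rho\|z^{i+1}\|\le f(x^i)+\rho\|z^i\|-sa\,\mathbf 1_{\|d^i\|>s}+s\eta(E+\tfrac12). \tag{A.2}$$

By smoothness of $c$, one step increases $\rho\|z^i-c(x^i)\|$ by at most

$$\rho\|J^i-\nabla c(x^i)\|\,s+\rho Ls^2/2\le s\eta(E+\tfrac12).$$

There are at most $1/s$ steps. Hence, throughout the epoch,

$$\rho\|z^i-c(x^i)\|\le\eta(2E+\tfrac12). \tag{A.3}$$

Sum (A.2) over the epoch. Replacing $z$ by $c(x)$ costs at most $\eta E$ at the first point and $\eta(2E+\frac12)$ at the last. This proves the first claim.

At the last step of a short epoch, $\|g^i+J^i\lambda^i\|\le s/\gamma=a$ and $\|\lambda^i\|\le\rho$. Therefore

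$$\|\nabla f(x^{i+1})+\nabla c(x^{i+1})\lambda^i\|\le a+2\eta E+(1+\rho)Ls\le a+2\eta(E+1).$$

Together with (A.3), this proves the second claim. $\square$

### B Proof of Lemma 5.1

*Part 1.* As functions of $w_i$, the quantities $q_i$, $h_i$ and $\chi(t_i/3)$ are smooth. Their gradients and Hessians are bounded, in operator norm, by absolute constants. The claims about $P$ follow because it is a sum over separate blocks.

Let $\bar w$ be $w$ minus its projection onto $\mathcal W$. Then $\nabla V=\bar w/\sqrt{1+\|\bar w\|^2}$. This has norm at most one, and it is a composition of two nonexpansive maps.

For $B$, consider independent trials with success probabilities $q_1,\dots,q_T$. Then $B$ is the expected value of $h_i$ at the first success, with value zero if there is none. So $0\le B\le1$. Put

$$\pi_j=\prod_{l<j}(1-q_l),\qquad\pi_{jk}=\prod_{l<k,\ l\ne j}(1-q_l)\quad(j<k).$$

The probabilities of at least one success and of at least two successes are

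$$\sum_j\pi_jq_j\le1,\qquad\sum_{j<k}\pi_{jk}q_jq_k\le1. \tag{B.1}$$

Regard $B$ as a polynomial in $(q,h)$. Then $\partial_{q_k}B$ is $\pi_k$ times a factor in $[-1,1]$ that does not involve $q_1,\dots,q_k$. Hence, for $j<k$,

$$|\partial_{q_j}B|\le\pi_j,\qquad\partial_{h_j}B=\pi_jq_j,$$

$$|\partial_{q_j}\partial_{q_k}B|\le\pi_{jk},\qquad\partial_{q_j}\partial_{h_j}B=\pi_j,\qquad\partial_{q_j}\partial_{h_k}B=-\pi_{jk}q_k .$$

All other second derivatives vanish.

Let $C$ denote absolute constants. Since $q_j$ is nonnegative with bounded Hessian, $\|\nabla q_j\|\le C\sqrt{q_j}$. For a unit vector $v=(v_1,\dots,v_T)$, the chain rule and $q_k\le\sqrt{q_k}$ give

$$|\nabla B^\top v|\le C\sum_j\pi_j\sqrt{q_j}\,\|v_j\|,$$

$$|v^\top\nabla^2B\,v|\le C\sum_j\|v_j\|^2+C\sum_{j<k}\pi_{jk}\sqrt{q_jq_k}\,\|v_j\|\|v_k\| .$$

By the Cauchy–Schwarz inequality and (B.1), both are bounded by an absolute constant $C_B$, which does not depend on $A$.

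*Part 2.* Choose $A\ge1$ such that $\frac A6\min_{t\in[1,2]}\chi'(t/3)\ge2C_B+2$. Write $U=\mu_1\nabla P+\mu_2\nabla B$. If some $t_i$ lies in $[1,2]$, then block $i$ of $U+\nabla V$ has norm at least $(2C_B+2)-2C_B-1=1$.

Otherwise, let $i$ be the first index with $t_i>2$. Near $w$ we have $q_l=0$ for $l<i$ and $q_i=1$, so $B=h_i$ there. Each block $U_j$ is therefore a nonnegative multiple of $w_j-u_j$.

Block $j$ of $\nabla V$ is a nonnegative multiple of $w_j$. It vanishes unless $\|w_j\|>5=\|u_j\|$, and in that case $w_j^\top(w_j-u_j)>0$. Hence $U^\top\nabla V\ge0$, and

$$\|U+\nabla V\|\ge\max\{\|U\|,\|\nabla V\|\}.$$

If $t_i\ge11$, then $\operatorname{dist}(w,\mathcal W)\ge1$ and $\|\nabla V\|\ge1/\sqrt2$. If $2<t_i<11$, then $\|U\|\ge\frac1{24}\min_{t\in[2,11]}\chi'(t/12)>0$. Take $c_0$ to be the smaller of these two constants. $\square$
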